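# Learning Bound for Repairing a Transferred Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-taught learning, the dictionary brought from the source region carries a column-wise error $\epsilon$. We ask how far labeled target samples can repair this error in polynomial time. We introduce the resolvent form of a feature mapping and derive a learning bound for a convex algorithm built on its power series. We then apply the bound to sparse coding with $m$ atoms, $n$ labels, and $k$-sparse codes whose signs survive the transfer. If $\epsilon\le (mk)^{-1/4}/9$, the excess risk is of order $n^{-1/2}+\epsilon\min\{\sqrt k,\sqrt{m/n}\}$ up to a logarithmic factor, and this rate is minimax optimal. Hence an accuracy of about $m^{-1/2}$ is as good as the exact dictionary for every $n$. For $\epsilon=m^{-\beta}$, the best exponent of $1/n$ attainable in polynomial time is $\min\{2\beta,1/2\}$, where the impossibility part assumes the hardness of noisy XOR.

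## 1 Introduction

Parameter transfer learning has two stages. The parameter of a feature mapping is estimated in a source region, and a linear predictor on the resulting features is fitted in a target region. In *self-taught learning* (Raina et al. (2007)), the parameter is a dictionary learned from unlabeled data, and the features are sparse codes. Kumagai (2016) analyzed this procedure. If the error $\epsilon$ of the transferred parameter lies within a *permissible radius of perturbation*, his bound on the excess risk from $n$ labeled samples is of order

$$n^{-1/2}+\epsilon+n^{1/4}\sqrt\epsilon .$$

This guarantee makes two demands on the source region. The estimate must enter the permissible radius, and it must then keep improving as $n$ grows. Some demand of the second kind is unavoidable for the two-stage procedure. For example, the single atom $(1,0)$ assigns the same code to the inputs $(1,\pm1)/\sqrt2$, whereas their codes under the atom $(\cos\epsilon,\sin\epsilon)$ differ by $\sqrt2\sin\epsilon$. No function of the transferred code recovers this difference.

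The labels, however, also contain information about the error. This suggests the following question. *Once the transferred dictionary selects the correct atoms, can an efficient learner make up for the remaining error, and how accurate must the dictionary be for this to succeed?* Retraining the dictionary on the labels is a nonconvex problem, and we assume no model for the labels.

We answer the question with one convex algorithm and two lower bounds. For fixed sparsity and $\epsilon=m^{-\beta}$, there are three regimes, shown below without logarithmic factors.

| Accuracy | Performance of polynomial-time learners |
|---|---|
| $\beta\ge1/2$ | Excess risk $n^{-1/2}$, as with the exact dictionary |
| $1/4<\beta<1/2$ | Excess risk $\epsilon\sqrt{m/n}$ for $n\ge m$, which is minimax optimal |
| $0<\beta<1/4$ | Exponent $2\beta$, which is optimal if noisy XOR is hard, although unrestricted learners attain $1/2$ |

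In particular, consider Kumagai's sparse model with bounded inputs and $m=O(d)$. We show that entering the permissible radius is enough there: both terms containing $\epsilon$ can be deleted.

Section 2 presents the algorithm and a general learning bound. Section 3 applies the bound to sparse coding and states the lower bounds. Section 4 concludes, and the appendices contain the remaining proofs.

### 1.1 Related Work

The two-stage procedure is studied by Kumagai (2016) and Kumagai and Kanamori (2019). Mehta and Gray (2013) and Sulam et al. (2020) allow the dictionary to depend on the labels. Under a margin condition they obtain uniform bounds of order $\sqrt{dm/n}$, up to logarithms, where $d$ is the input dimension. These bounds do not improve with a good initial dictionary, and they do not come with an efficient algorithm.

Differentiating a sparse code on a fixed support is the basis of task-driven dictionary learning (Mairal et al. (2012)). Chua et al. (2021) analyze fine-tuning under an approximate linearity assumption. Linearization leaves a second-order remainder that does not decrease with $n$. Higher-order expansions of neural networks appear in Bai and Lee (2020). We control all orders of the expansion at once, with an optimal dependence on $m$.

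Several ingredients come from matrix and tensor completion. Our constraint set is a block version of the max-norm ball (Srebro and Shraibman (2005)), applied to balanced flattenings of tensors (Mu et al. (2014)). The reweighting by smoothed empirical frequencies in Lemma 2 follows Foygel et al. (2011), and a similar device appears in Hsieh et al. (2023). Random constraint satisfaction was used to derive computational limits on sample complexity by Daniely et al. (2013) and, for tensors, by Barak and Moitra (2016). We add a flattening under which every derivative of a sparse code has a dimension-free operator norm, and two families of dictionaries showing that the resulting bounds are sharp.

## 2 Learning Bound for Inexact Parameter Transfer

### 2.1 Problem Setting

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For $E=[e_1,\dots,e_m]\in\mathbb R^{d\times m}$, let $\|E\|_{1,2}:=\max_j\|e_j\|$. The submatrix with columns in $S\subset[m]$ is $E_S$, and it satisfies $\|E_S\|\le\sqrt{|S|}\,\|E\|_{1,2}$. We set $L:=\log(2dm)$. The letter $C$ denotes absolute constants.

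Let $\psi_\theta:\mathcal X\to\mathbb R^m$ be a feature mapping with parameter $\theta\in\mathbb R^{d\times m}$. The source region supplies an estimate $\hat\theta$ of an unknown parameter $\theta^*$, together with a number $\epsilon>0$ such that

$$E:=\hat\theta-\theta^*,\qquad \|E\|_{1,2}\le\epsilon .$$

We treat $\hat\theta$ as fixed. The learner also receives $n$ independent samples $(x_i,y_i)$ from a target distribution $P$. The loss $\ell(y,\cdot)\ge0$ is convex and $1$-Lipschitz, and $\mathbb E\,\ell(y,0)<\infty$. With $\mathcal R(h):=\mathbb E\,\ell(y,h(x))$, the excess risk over Kumagai's baseline is

$$\mathcal E(h):=\mathcal R(h)-\min_{\|w\|\le1}\mathcal R\big(\langle w,\psi_{\theta^*}(\cdot)\rangle\big).$$

Other values of the Lipschitz constant or of the bound on $w$ simply multiply our upper bounds.

The learner may output any predictor. We call the learner *efficient* if training and prediction take time polynomial in $n,d,m$ and the bit length of the data. Here the data are rational, and the loss and its subgradients are assumed computable in polynomial time.

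### 2.2 Learning Bound Based on the Resolvent Form

Let $\pi:\mathbb R^d\oplus\mathbb R^m\to\mathbb R^m$ be the coordinate projection, and put

$$\Delta(E):=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$

**Definition 1 (Resolvent Form).** A $(k,\kappa,R)$-*resolvent form* is a mapping $x\mapsto(S,A,b)$, known to the learner, with the following properties. The set $S\subset[m]$ has at most $k$ elements. The matrix $A\in\mathbb R^{(d+m)\times(d+m)}$ and the vector $b\in\mathbb R^{d+m}$ vanish outside the coordinates of $\mathbb R^d\oplus\mathbb R^S$, and they satisfy $\|A\|\le\kappa$ and $\|b\|\le R$. When $\kappa\epsilon\sqrt k<1$, the *defect* of the form is

$$\zeta:=\mathbb E\,\Big\|\psi_{\theta^*}(x)-\pi\sum_{p\ge0}(A\Delta(E))^pb\Big\| .$$

Only $E_S$ enters the series. Therefore it converges, with

$$\|(A\Delta(E))^pb\|\le R(\kappa\epsilon\sqrt k)^p.\tag{1}$$

We now turn each term of the series into a matrix-valued feature. For $p\ge1$, let $p_-:=\lfloor p/2\rfloor$ and $p_+:=\lceil p/2\rceil$. Define the linear map

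$$M_p(x):(\mathbb R^{d\times m})^{\otimes p_+}\to\mathbb R^m\otimes(\mathbb R^{d\times m})^{\otimes p_-}$$

by requiring, for all $w,E_1,\dots,E_p$, that

$$\big\langle w\otimes E_2\otimes E_4\otimes\cdots,\ M_p(x)\,(E_1\otimes E_3\otimes\cdots)\big\rangle=\big\langle w,\ \pi A\Delta(E_1)\cdots A\Delta(E_p)\,b\big\rangle.\tag{2}$$

The factors are assigned to the two sides alternately. This is what keeps $\|M_p(x)\|$ independent of $d$, $m$ and $k$.

We group the coordinates on each side by the tuple of column indices of their $\mathbb R^{d\times m}$ factors. This divides the rows of $M_p(x)$ into $m^{p_-}$ *blocks* and its columns into $m^{p_+}$ blocks. Let $\mathcal K_p$ consist of all products $UV^\top$ of the same shape as $M_p(x)$, with any inner dimension, such that every block of rows of $U$ and of $V$ has Frobenius norm at most one. Equivalently, $W\in\mathcal K_p$ if and only if

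$$\begin{pmatrix}X&W\\W^\top&Y\end{pmatrix}\succeq0$$

for some $X,Y$ whose diagonal blocks all have trace at most one.

Suppose that $k<m$, and let $\bar p:=\lceil2\log n/\log(m/k)\rceil$. Our hypothesis set is

$$\mathcal H:=\Big\{x\mapsto\langle w,\pi b(x)\rangle+\sum_{p=1}^{\bar p}\epsilon^p\langle W_p,M_p(x)\rangle\ \Big|\ \|w\|\le1,\ W_p\in\mathcal K_p\Big\}.$$

The algorithm returns $\hat h\in\mathcal H$ that minimizes the empirical risk to within $R/\sqrt n$.

This is a convex program with semidefinite constraints, whose matrices have size at most $(2dm)^{\bar p}$. If $k\le\sqrt m$ and $d\le m^c$ for a constant $c$, then $\bar p\le1+4\log n/\log m$, so that $(2dm)^{\bar p}\le(mn^4)^{c+2}$. In that case the algorithm is efficient whenever $(S,A,b)$ is computable in polynomial time.

**Theorem 1 (Learning Bound).** *Suppose that a $(k,\kappa,R)$-resolvent form with defect $\zeta$ is available. Put $\eta:=\kappa\epsilon\sqrt{2k}$, and let $\rho\in[0,1/2]$ satisfy $\eta\,(m/k)^{\rho/2}\le1/2$. Then, with probability at least $1-\delta$,*

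$$\mathcal E(\hat h)\le CR\left[\sqrt{\frac{\log(2/\delta)}n}+\eta\Big(\frac{mL}{kn}\Big)^{\rho}\right]+\zeta .$$

The algorithm does not depend on $\rho$. The accuracy of $\hat\theta$ determines how large $\rho$ may be.

### 2.3 Proof of Learning Bound

First, we approximate the baseline within $\mathcal H$. Let $w^*$ attain the minimum in the definition of $\mathcal E$, and set

$$W_p^*:=\big(w^*\otimes(E/\epsilon)^{\otimes p_-}\big)\big((E/\epsilon)^{\otimes p_+}\big)^\top .$$

Every column of $E/\epsilon$ has norm at most one, so $W_p^*\in\mathcal K_p$. By (2), the corresponding hypothesis is $h^*(x)=\langle w^*,\pi\sum_{p=0}^{\bar p}(A\Delta(E))^pb\rangle$. From (1) and $\eta\le\frac12(k/m)^{\rho/2}$, we get

$$\mathcal E(h^*)\le\zeta+2R\eta^{\bar p+1}\le\zeta+2R\eta\,(k/m)^{\rho\bar p/2}\le\zeta+2R\eta\,n^{-\rho}.\tag{3}$$

Second, we bound the Rademacher complexity of $\mathcal H$. Let $\chi_1,\dots,\chi_n$ be independent uniform signs. Lemmas 1 and 2 in Appendix A show that $|\epsilon^p\langle W,M_p(x)\rangle|\le R\eta^p$ for $W\in\mathcal K_p$, and that for any inputs

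$$\mathfrak R_p:=\mathbb E_\chi\sup_{W\in\mathcal K_p}\frac{\epsilon^p}n\sum_i\chi_i\langle W,M_p(x_i)\rangle\le R\eta^p\min\left\{1,\sqrt{\frac{8pL\,(m/k)^{p_+}}n}\right\}.$$

Since $\min\{1,t\}\le t^{2\rho}$ and $p_+\le1+(p-1)/2$,

$$\mathfrak R_p\le R\eta\Big(\frac{mL}{kn}\Big)^\rho\sqrt{8p}\,\Big(\eta(m/k)^{\rho/2}\Big)^{p-1}\le R\eta\Big(\frac{mL}{kn}\Big)^\rho\sqrt{8p}\;2^{1-p}.$$

The term $\langle w,\pi b\rangle$ has complexity at most $R/\sqrt n$. Summing over $p$, we obtain

$$\mathfrak R(\mathcal H)\le\frac R{\sqrt n}+12R\eta\Big(\frac{mL}{kn}\Big)^\rho.\tag{4}$$

Third, every $h\in\mathcal H$ satisfies $|h|\le R\sum_{p\ge0}\eta^p\le2R$. We apply symmetrization, contraction and McDiarmid's inequality to the functions $\ell(y,h(x))-\ell(y,h^*(x))$, which are bounded by $4R$. With probability at least $1-\delta$,

$$\mathcal R(\hat h)-\mathcal R(h^*)\le2\,\mathbb E\,\mathfrak R(\mathcal H)+8R\sqrt{\frac{\log(1/\delta)}{2n}}+\frac R{\sqrt n}.$$

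Together with (3) and (4), this proves the theorem. ∎

## 3 Repair and Its Limits in Sparse Coding

A *dictionary* is a matrix $D=[d_1,\dots,d_m]\in\mathbb R^{d\times m}$ with unit columns. Its coherence is $\nu(D):=\max_{i\ne j}|\langle d_i,d_j\rangle|$, which corresponds to $\mu/\sqrt d$ in Kumagai (2016). For $\lambda>0$, the feature mapping is

$$\varphi_D(x):=\operatorname*{argmin}_{z\in\mathbb R^m}\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1,$$

where we take the minimizer of least Euclidean norm if there are several. We assume that $\|x\|\le1$ almost surely. Any other bound reduces to this one by scaling $x$ and $\lambda$ together.

The *$k$-margin* $\mathcal M$ of Mehta and Gray (2013) is the $(k+1)$-th smallest of the numbers $\lambda-|\langle d_j,x-D\varphi_D(x)\rangle|$. For $\|x\|\le1$, Kumagai's permissible radius is $\mathcal M^2\lambda/64$, which is at most $\lambda^3/64$.

### 3.1 Resolvent Form of Sparse Representation

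Let $D^*$ be the unknown dictionary and $\hat D$ the transferred one.

**Definition 2 (Regular Input).** An input $x$ is *regular* if $\varphi_{\hat D}(x)$ and $\varphi_{D^*}(x)$ have the same sign vector and this vector has at most $k$ nonzero entries. We write $\delta_0$ for the probability that a target input is not regular.

On a fixed sign pattern, the optimality conditions are a linear system in the residual and the code, and the matrix of this system is affine in $D$. This yields a resolvent form, and Theorem 1 gives the following result. The proof is in Appendix B.

**Theorem 2 (Dictionary Repair).** *Let $k<m$, $\nu(D^*)\le1/(8k)$ and $\|\hat D-D^*\|_{1,2}\le\epsilon$. If $\rho\in[0,1/2]$ satisfies $9\epsilon\sqrt k\,(m/k)^{\rho/2}\le1$, then with probability at least $1-\delta$,*

$$\mathcal E(\hat h)\le C\left[\sqrt{\frac{\log(2/\delta)}n}+\epsilon\sqrt k\,\Big(\frac{mL}{kn}\Big)^\rho\right]+\Big(3+\frac1{2\lambda}\Big)\delta_0 .$$

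*In particular, if $\epsilon\le(mk)^{-1/4}/9$, then*

$$\mathcal E(\hat h)\le C\left[\sqrt{\frac{\log(2/\delta)}n}+\epsilon\min\Big\{\sqrt k,\sqrt{\frac{mL}n}\Big\}\right]+\Big(3+\frac1{2\lambda}\Big)\delta_0.\tag{5}$$

*The learner is efficient when $k\le\sqrt m$ and $d\le m^{O(1)}$.*

Suppose that $\delta_0=0$. Then the dictionary error in (5) at most multiplies the usual rate $n^{-1/2}$ by $1+\epsilon\sqrt{mL}$. For $\epsilon\le1/(9\sqrt{mL})$, we recover the rate of the exact dictionary for every $n$.

### 3.2 Sparse Modeling and Regularity

We next check regularity in the generative model of Kumagai (2016), with explicit constants.

**Assumption 1 (Sparse Model).** A target input has the form $x=D^*a+\xi$, where $\nu(D^*)\le1/(8k)$. The vector $a$ is $k$-sparse, and its nonzero entries have magnitude at least $2\lambda$. The coordinates of $\xi$ are independent, centered, and sub-Gaussian with parameter $\sigma/\sqrt d$.

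Let $\lambda\le1$ and $\epsilon\le\lambda/(10\sqrt k)$. By Lemma 4 in Appendix B, an input is regular whenever $\|D^{*\top}\xi\|_\infty\le\lambda/4$. A union bound over the atoms therefore gives

$$\delta_0\le2m\exp\big(-d\lambda^2/(32\sigma^2)\big).\tag{6}$$

**Corollary 1 (The Permissible Radius Suffices).** *Suppose that Assumption 1 holds with $\lambda\le d^{-1/4}$, $k\le\sqrt d$, $d\le m$ and $mL\le d^{3/2}$. If $\|\hat D-D^*\|_{1,2}\le\lambda^3/64$, then an efficient learner satisfies, with probability at least $1-\delta$,*

$$\mathcal E(\hat h)\le C\sqrt{\frac{\log(2/\delta)}n}+\frac{7m}\lambda\exp\Big(-\frac{d\lambda^2}{32\sigma^2}\Big).$$

*Proof.* Take $\epsilon=\lambda^3/64$. Then $\epsilon\le\lambda/(10\sqrt k)$, and $\epsilon(mk)^{1/4}\le\epsilon\sqrt{mL}\le1/64$. Now combine (5) and (6). ∎

For $\lambda=d^{-1/4}$ and fixed $\sigma$, the last term is $e^{-\Omega(\sqrt d)}$. It plays the role of the failure probability in Kumagai's margin bound. His learning bound needs $\epsilon=O(n^{-3/2})$ to give the rate $n^{-1/2}$. In Corollary 1 the required accuracy does not depend on $n$, and hence neither does the required number of source samples.

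### 3.3 Statistical and Computational Lower Bounds

We call $(D^*,\hat D,P)$ a $(k,\epsilon)$-*problem* if $\nu(D^*)\le1/(8k)$, $\|\hat D-D^*\|_{1,2}\le\epsilon$ and $\delta_0=0$. In this subsection, the loss is $\ell(y,t)=|y-t|$. As before, a learner sees the source region only through $\hat D$ and $\epsilon$.

**Theorem 3 (Statistical Lower Bound).** *There is an absolute constant $C_0$ with the following property. Let $2\le k\le m/2$, $d\ge\min\{m,C_0k^2\log m\}$, $\lambda\le1/(8\sqrt k)$ and $\epsilon\le1/(16\sqrt k)$. For every $n$ and every learner $\tilde h$, there is a $(k,\epsilon)$-problem on which*

$$\mathbb E\,\mathcal E(\tilde h)\ge\frac1{128}\left(\frac1{\sqrt n}+\epsilon\min\Big\{\sqrt k,\sqrt{\frac mn}\Big\}\right).$$

*The problem satisfies Assumption 1 with $\xi=0$ and has $k$-margin at least $\lambda/2$. The bound holds even if the learner is told the marginal distribution of $x$.*

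The proof is in Appendix C. Thus (5) is optimal up to the factor $\sqrt L$. The local stability of sparse coding in the norm $\|\cdot\|_{1,2}$ does not involve $m$, but the accuracy needed to match the exact dictionary does.

To treat larger errors, we use a standard conjecture of average-case complexity. It goes back to Feige (2002) and Alekhnovich (2003). See Kothari et al. (2017) for evidence and Bresler and Harbuzova (2026) for a recent account.

**Assumption 2 (Noisy XOR).** Fix any $p\ge3$ and $0<\alpha<p/2$. Consider $\lceil v^\alpha\rceil$ independent pairs $(T,y')$, where $T$ is a uniform $p$-subset of $[v]$. In the *null* case, $y'$ is an independent uniform sign. In the *planted* case, a hidden $\omega\in\{\pm1\}^v$ is drawn uniformly once, and each $y'$ equals $\prod_{i\in T}\omega_i$, flipped independently with probability $1/4$. No randomized polynomial-time algorithm distinguishes the two cases with advantage at least $1/2$ for all large $v$.

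**Definition 3 (Attainable Exponent).** A number $\rho>0$ is *attainable at accuracy $\beta$* if there is a constant $B>0$ with the following property. For every fixed $k$ and rational $\lambda>0$, some learner has excess risk $O(m^Bn^{-\rho})$ with probability at least $3/4$. This must hold for all large $m$, all $n$, and all $(k,m^{-\beta})$-problems with $d\le2m$. The implied constant may depend on $k$ and $\lambda$, but $B$ may not.

**Theorem 4 (Exponent of Efficient Repair).** *Let $\beta>0$.*

1. *With unrestricted computation, the largest attainable exponent is $1/2$.*
2. *Efficient learners attain every $\rho\le1/2$ with $\rho<2\beta$.*
3. *Under Assumption 2, efficient learners attain no $\rho>\min\{2\beta,1/2\}$. This remains true if $\hat D$ is promised to lie within the permissible radius at every target input.*

The proof is in Appendix D. The exponent arises as follows. The $p$-th order of the expansion has size $\epsilon^p$, and it can encode a $p$-XOR instance on about $m$ variables. An efficient learner needs about $n=m^{p/2}$ samples to detect such an instance. At that sample size, $\epsilon^p=n^{-2\beta}$.

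## 4 Conclusion

When a transferred dictionary preserves the signs of the sparse codes, a convex program can repair its error from labeled samples. At accuracy about $m^{-1/2}$, the repair costs only a constant factor. At accuracy $(mk)^{-1/4}/9$, it is still minimax optimal up to $\sqrt L$. Beyond the exponent $1/4$, the learning rate of every efficient method deteriorates if noisy XOR is hard.

Three limitations remain. The running time is a polynomial of high degree. Inputs whose signs change under the transfer are charged through $\delta_0$ and are not repaired. Finally, the instances in Theorem 4(3) have coherence of order $1/k$ and do not follow Assumption 1, so the computational threshold may differ in the sparse model or for much smaller coherence.

## A Appendix: Lemmas for Proof of Theorem 1

**Lemma 1 (Alternating Flattening).** *We have $\|M_p(x)\|\le R(\sqrt2\kappa)^p$. The nonzero entries of $M_p(x)$ lie in at most $k^{p_-}$ row blocks and $k^{p_+}$ column blocks.*

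*Proof.* For $u\in\mathbb R^{d+m}$ and arbitrary square matrices $Z_1,\dots,Z_p$ of size $d+m$,

$$u^\top AZ_1\cdots AZ_p\,b=\sum u_{i_0}(Z_1)_{j_1i_1}\cdots(Z_p)_{j_pi_p}\cdot A_{i_0j_1}A_{i_1j_2}\cdots A_{i_{p-1}j_p}b_{i_p}.$$

Arrange the coefficients in a matrix $N$ with row index $(i_0,j_2,i_2,j_4,i_4,\dots)$ and column index $(j_1,i_1,j_3,i_3,\dots)$. Every index occurs in exactly one factor of the coefficient, and every factor $A$ has one row index and one column index. Hence $N$ is a Kronecker product of $p$ factors $A,A^\top,A,\dots$ and a final factor $b$ or $b^\top$. It follows that $\|N\|=\|A\|^p\|b\|$.

The matrix $M_p(x)$ is obtained from $N$ by substituting $u=\pi^\top w$ and $Z_t=\Delta(E_t)$. The first substitution is an isometry. The map $\Delta$ has norm $\sqrt2$ with respect to the Frobenius norms. Operator norms multiply under tensor products, which proves the first claim.

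The right side of (2) depends on each $E_t$ only through its columns in $S$. This proves the second claim. ∎

**Lemma 2 (Block Complexity).** *Let $M_1,\dots,M_n$ have the shape of $M_p(x)$ and satisfy $\|M_i\|\le1$. Suppose that each is supported on at most $k^{p_-}$ row blocks and $k^{p_+}$ column blocks. Then $|\langle W,M_i\rangle|\le k^{p/2}$ for $W\in\mathcal K_p$, and*

$$\mathbb E_\chi\sup_{W\in\mathcal K_p}\frac1n\sum_i\chi_i\langle W,M_i\rangle\le k^{p/2}\sqrt{\frac{8pL\,(m/k)^{p_+}}n}.$$

*Proof.* Let $\Pi_i$ and $\Pi_i'$ project onto the row and column blocks supporting $M_i$. For $W=UV^\top\in\mathcal K_p$,

$$|\langle W,M_i\rangle|\le\|\Pi_iU\|_F\|\Pi_i'V\|_F\le k^{p/2}.$$

For the second claim, define

$$\Lambda:=\frac1n\sum_i\Pi_i+(k/m)^{p_-}I,\qquad\Lambda':=\frac1n\sum_i\Pi_i'+(k/m)^{p_+}I,\qquad N_i:=\Lambda^{-1/2}M_i\Lambda'^{-1/2}.$$

Since $\|U\|_F^2\le m^{p_-}$, we have $\|\Lambda^{1/2}U\|_F^2\le2k^{p_-}$. Likewise $\|\Lambda'^{1/2}V\|_F^2\le2k^{p_+}$. Consequently,

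$$\sup_{W\in\mathcal K_p}\sum_i\chi_i\langle W,M_i\rangle\le2k^{p/2}\Big\|\sum_i\chi_iN_i\Big\|.\tag{7}$$

From $\Lambda'^{-1}\preceq(m/k)^{p_+}I$ and $M_iM_i^\top\preceq\Pi_i$, we get

$$\sum_iN_iN_i^\top\preceq(m/k)^{p_+}\Lambda^{-1/2}\Big(\sum_i\Pi_i\Big)\Lambda^{-1/2}\preceq n(m/k)^{p_+}I.$$

Symmetrically, $\sum_iN_i^\top N_i\preceq n(m/k)^{p_-}I$. Theorem 4.1.1 of Tropp (2015) states that, for fixed $d_1\times d_2$ matrices,

$$\mathbb E\Big\|\sum_i\chi_iN_i\Big\|\le\Big(2\max\Big\{\Big\|\sum_iN_iN_i^\top\Big\|,\Big\|\sum_iN_i^\top N_i\Big\|\Big\}\log(d_1+d_2)\Big)^{1/2}.$$

Here $d_1+d_2=m(dm)^{p_-}+(dm)^{p_+}\le(2dm)^p$. Substituting into (7) completes the proof. ∎

## B Appendix: Proof of Dictionary Repair and Regularity

Let $z$ have support $S$, and put $s:=\operatorname{sign}(z_S)$ and $r:=x-Dz$. Then $z$ minimizes the LASSO objective if and only if

$$K_D\begin{pmatrix}r\\z_S\end{pmatrix}=\begin{pmatrix}x\\\lambda s\end{pmatrix},\qquad K_D:=\begin{pmatrix}I&D_S\\D_S^\top&0\end{pmatrix},\tag{8}$$

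and $|\langle d_j,r\rangle|\le\lambda$ for $j\notin S$. The minimizer is unique if these inequalities are strict and $D_S$ has full column rank (Fuchs (2004)).

Let $\varsigma(D_S)\le1$ be the smallest singular value of $D_S$, taken to be $1$ if $S$ is empty. Every minimizer satisfies

$$\|x\|^2=\|r\|^2+2\lambda\|z\|_1+\|Dz\|^2\ge\varsigma(D_S)^2\,\|(r,z)\|^2.\tag{9}$$

**Lemma 3.** *Let $\nu(D)\le1/(8k)$, $|S|\le k$ and $\|\tilde D-D\|_{1,2}\le1/(9\sqrt k)$. Then $\varsigma(D_S)^2\ge7/8$, $\varsigma(\tilde D_S)\ge2/3$ and $\|K_{\tilde D}^{-1}\|\le3$.*

*Proof.* The first bound follows from Gershgorin's theorem, and the second from $\|\tilde D_S-D_S\|\le1/9$. Every eigenvalue of $K_D$ equals $1$ or $(1\pm\sqrt{1+4t^2})/2$ for a singular value $t$ of $D_S$. All of these have magnitude at least $1/2$. Since $\|K_{\tilde D}-K_D\|\le1/9$, the eigenvalues of the symmetric matrix $K_{\tilde D}$ have magnitude at least $1/3$. ∎

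**Proof of Theorem 2.** The hypothesis implies $\epsilon\sqrt k\le1/9$. Given $x$, compute $\hat z=\varphi_{\hat D}(x)$ and its support $S$. If $|S|\le k$, let $A$ be $K_{\hat D}^{-1}$ padded with zeros, and let $b:=(x-\hat D\hat z,\hat z)$. Otherwise, use the triple $(\emptyset,0,0)$. By Lemma 3 and (9), this is a $(k,3,3/2)$-resolvent form. It is computable in polynomial time by convex quadratic programming.

Suppose that $x$ is regular, and let $b^*$ be the pair of residual and code for $D^*$. The systems (8) for $\hat D$ and $D^*$ have the same right side. Therefore, on $\mathbb R^d\oplus\mathbb R^S$,

$$K_{\hat D}\,b=K_{D^*}b^*=\big(K_{\hat D}-\Delta(E_S)\big)b^*,\qquad E=\hat D-D^*.$$

Thus $b^*=\sum_{p\ge0}(A\Delta(E))^pb$, and regular inputs contribute nothing to the defect.

For any other input, the series has norm at most $3$ by (1). Comparing the LASSO objective with its value at $z=0$ gives $\|\varphi_{D^*}(x)\|\le1/(2\lambda)$. Hence $\zeta\le(3+1/(2\lambda))\delta_0$.

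Finally, $\eta=3\sqrt2\,\epsilon\sqrt k$ and $3\sqrt2/9<1/2$, so Theorem 1 applies. To obtain (5), take the better of $\rho=0$ and $\rho=1/2$. ∎

The next lemma is a sign-recovery statement of a standard kind (Tropp (2006), Gribonval et al. (2015)). We include its proof to fix the constants.

**Lemma 4 (Sign Recovery).** *Let $\nu(D)\le1/(8k)$ and $x=Da+\xi$. Suppose that $a$ is $k$-sparse with nonzero entries of magnitude at least $2\lambda$, and that $\|D^\top\xi\|_\infty\le\lambda/4$.*

1. *The code $z=\varphi_D(x)$ has the signs of $a$, satisfies $\|z-a\|_\infty\le10\lambda/7$, and has $k$-margin at least $\lambda/2$.*
2. *If also $\|x\|\le1$ and $\lambda\le1$, then $\varphi_{\tilde D}(x)$ has the signs of $a$ for every dictionary $\tilde D$ with $\|\tilde D-D\|_{1,2}\le\lambda/(10\sqrt k)$.*

*Proof.* Let $S$ be the support of $a$, $s=\operatorname{sign}(a_S)$ and $G=D_S^\top D_S$. The Neumann series gives $\|G^{-1}\|_{\infty\to\infty}\le8/7$. Define $z$, supported on $S$, by

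$$z_S=a_S+G^{-1}(D_S^\top\xi-\lambda s).$$

Then $\|z-a\|_\infty\le10\lambda/7$. So $s_jz_j\ge4\lambda/7$ on $S$, and (8) holds. For $j\notin S$,

$$|\langle d_j,r\rangle|\le\frac\lambda4+\frac18\cdot\frac{10\lambda}7<\frac\lambda2 .$$

This proves the first part.

For the second part, let $(\tilde r,\tilde z_S):=K_{\tilde D}^{-1}(x,\lambda s)$. By Lemma 3 and (9),

$$\|(\tilde r,\tilde z_S)-(r,z_S)\|\le\|K_{\tilde D}^{-1}\|\,\|K_{\tilde D}-K_D\|\,\|(r,z_S)\|\le3\cdot\frac\lambda{10}\cdot\sqrt{\frac87}<\frac\lambda3 .$$

Hence $\tilde z_S$ has signs $s$. For $j\notin S$, we have $|\langle\tilde d_j,\tilde r\rangle|\le\lambda/2+\lambda/10+\lambda/3<\lambda$. Thus $\tilde z_S$, padded with zeros, is the unique minimizer for $\tilde D$. ∎

## C Appendix: Proof of Statistical Lower Bound

We first record the form of Assouad's argument that we use.

**Lemma 5.** *Let $x$ be uniform on distinct points $x_1,\dots,x_J$, where $J\le n$. Let $g_t^\pm$ be numbers with $|g_t^+-g_t^-|\ge\Gamma>0$, and put $\gamma:=\frac14\sqrt{J/n}$. For $\omega\in\{\pm\}^J$, let the label at $x_t$ be $g_t^{\omega_t}$ with probability $(1+\gamma)/2$, and $g_t^{-\omega_t}$ otherwise. Then $x_t\mapsto g_t^{\omega_t}$ is a Bayes predictor. For every learner, the expected excess over the Bayes risk is at least $\frac\Gamma{16}\sqrt{J/n}$ for some $\omega$.*

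*Proof.* By the triangle inequality, predicting $g$ at $x_t$ has conditional excess risk at least $\gamma|g-g_t^{\omega_t}|$. If two vectors $\omega$ differ only at $t$, the Kullback–Leibler divergence between their sample distributions is

$$\frac nJ\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\gamma^2}J=\frac3{16}.$$

By Pinsker's inequality, the total variation distance is less than $1/3$. Hence the average of $\mathbb E|\tilde h(x_t)-g_t^{\omega_t}|$ over these two vectors is at least $\Gamma/4$. Averaging over $t$ and $\omega$ gives the bound $\gamma\Gamma/4$. ∎

**Proof of Theorem 3.** We construct dictionaries that represent the same inputs exactly but assign different codes to them.

Let $q:=\lfloor k/2\rfloor\ge k/3$. Choose orthonormal vectors $u_1,\dots,u_q$, and put $u:=q^{-1/2}\sum_iu_i$. In their orthogonal complement, choose unit vectors $f_1,\dots,f_{m-q}$ with coherence at most $1/(16k)$. If $d\ge m$, they can be orthonormal. If $d\ge C_0k^2\log m$, normalized random sign vectors work with positive probability, by Hoeffding's inequality. Set

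$$\hat D:=[u_1,\dots,u_q,f_1,\dots,f_{m-q}].$$

Let $J:=\min\{n,\lfloor m/q\rfloor-1\}\ge\min\{n,m/k\}$, and choose disjoint $q$-subsets $T_1,\dots,T_J$ of $[m-q]$. For $\omega\in\{\pm\}^J$, obtain $D^\omega$ from $\hat D$ by the replacement

$$f_j\ \mapsto\ \cos\epsilon\,f_j+\omega_t\sin\epsilon\,u\qquad(j\in T_t).$$

Then $\|D^\omega-\hat D\|_{1,2}\le\epsilon$, and

$$\nu(D^\omega)\le\max\{1/(16k)+\epsilon^2,\ \epsilon/\sqrt q\}\le1/(8k).$$

Put $c:=1/(2\sqrt q)\ge4\lambda$ and

$$x_t:=c\Big(\sum_{i=1}^qu_i+\sum_{j\in T_t}f_j\Big),$$

so that $\|x_t\|\le1$. In $\hat D$, this input has an exact $2q$-sparse representation with coefficients $c$. In $D^\omega$, it has an exact representation with coefficients $c/\cos\epsilon$ on $T_t$ and $c(1-\omega_t\sqrt q\tan\epsilon)\ge c/2$ on each $u_i$. Lemma 4(1) applies to both dictionaries. Hence $x_t$ is regular, its margin is at least $\lambda/2$, and the entries of $z=\varphi_{D^\omega}(x_t)$ on $T_t$ are at least $c/2$.

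Let $w$ equal $q^{-1/2}$ on the atoms $u_i$ and zero elsewhere. The conditions $\langle u_i,r\rangle=\lambda$ in (8) give

$$\langle w,z\rangle=\sqrt q\,(c-\lambda)-\omega_t\sin\epsilon\sum_{j\in T_t}z_j=:g_t^{\omega_t}.$$

By (8), this value depends on $\omega$ only through $\omega_t$. Moreover,

$$g_t^--g_t^+\ge qc\sin\epsilon\ge\epsilon\sqrt k/4 .$$

With the labels of Lemma 5, the Bayes predictor is $\langle w,\varphi_{D^\omega}(\cdot)\rangle$, so the baseline equals the Bayes risk. Lemma 5 yields the lower bound $\frac\epsilon{64}\min\{\sqrt k,\sqrt{m/n}\}$.

For the other term, take $D^*=\hat D$ and the single input $x=u_1$. Its code has the single nonzero entry $1-\lambda$. The values $g^\pm=\pm(1-\lambda)$ are realized by unit vectors $w$, so Lemma 5 with $J=1$ gives $1/(16\sqrt n)$.

Within each of the two families, the marginal of $x$ is fixed. The larger of the two bounds is at least their average, and the theorem follows. ∎

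## D Appendix: Proof of Exponent of Efficient Repair

**Proof of Theorem 4(1) and (2).** For fixed $k$ and large $m$, we have $\epsilon\sqrt k\le1/9$. With the resolvent form of Appendix B, consider the predictors

$$x\mapsto\Big\langle w,\pi\sum_{p\ge0}(A\Delta(E'))^pb\Big\rangle,\qquad\|w\|\le1,\quad\|E'\|_{1,2}\le\epsilon .$$

They include the baseline. They are parameterized by $(w,E'/\epsilon)$, which ranges over the unit ball of a normed space of dimension $m+dm$. By the geometric bound (1), applied to each factor, the parameterization is Lipschitz in the supremum norm with an absolute constant. The covering number at scale $t$ is therefore at most $(C/t)^{m+dm}$. Dudley's entropy integral shows that empirical risk minimization has excess risk $O(\sqrt{dm/n})$. So $1/2$ is attainable.

Conversely, in the single-input family of Appendix C, the two sample distributions have total variation distance less than $1/3$. Under one of them, any learner errs by at least $1/2$ with probability at least $1/3$. Its excess risk is then at least $1/(8\sqrt n)$. So no exponent above $1/2$ is attainable.

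Part (2) follows from Theorem 2, because $9m^{-\beta}\sqrt k\,(m/k)^{\rho/2}\to0$ when $\rho<2\beta$. ∎

For part (3), we use a family of dictionaries whose codes are explicit. Fix $p\ge3$, and put

$$k:=p+1,\qquad c:=1/k,\qquad\lambda:=c/4,\qquad\bar\tau:=1/(8k).$$

Let $d=m+1$, and let $u,f_1,\dots,f_m$ be the standard basis of $\mathbb R^d$. For $\tau\in(0,\bar\tau]^m$, let $D(\tau)$ have the atoms

$$d_j=\frac{f_j+\sqrt{\tau_j}\,u}{\sqrt{1+\tau_j}} .$$

Its coherence is at most $\bar\tau$. For $|S|=k$, define

$$x_S:=c\sum_{j\in S}f_j,\qquad g(t):=\sqrt t\,\big(c-\lambda\sqrt{1+t}\big),\qquad F:=\frac{\sum_{j\in S}g(\tau_j)}{1+\sum_{j\in S}\tau_j}.$$

**Lemma 6.** *The code $z=\varphi_{D(\tau)}(x_S)$ has support $S$ and $k$-margin at least $\lambda/2$. Its nonzero entries are*

$$z_j=\sqrt{1+\tau_j}\,\big(c-\lambda\sqrt{1+\tau_j}-\sqrt{\tau_j}\,F\big)\in(0,1].$$

*Moreover, there is $c_p>0$, depending only on $p$, such that for distinct $j_1,\dots,j_p\in S$,*

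$$(-1)^{p-1}\frac{\partial^pF}{\partial\tau_{j_1}\cdots\partial\tau_{j_p}}\ge c_p .$$

*Proof.* We have $0\le F\le kc\sqrt{\bar\tau}=c/(8\sqrt{\bar\tau})$. Thus $\sqrt{\tau_j}F\le c/8=\lambda/2$ for every $j$, and the stated $z_j$ lie in $(0,1]$. The definition of $F$ gives $\sum_{j\in S}\big(g(\tau_j)-\tau_jF\big)=F$. Hence the residual of $z$ is

$$r=\sum_{j\in S}\big(\lambda\sqrt{1+\tau_j}+\sqrt{\tau_j}F\big)f_j-Fu .$$

It follows that $\langle d_j,r\rangle=\lambda$ for $j\in S$, and $|\langle d_j,r\rangle|\le\lambda/2$ for $j\notin S$. So $z$ is the unique minimizer.

Write $Q:=1+\sum_{j\in S}\tau_j\le9/8$. The numerator of $F$ is a sum of functions of one variable each. Therefore

$$(-1)^{p-1}\frac{\partial^pF}{\partial\tau_{j_1}\cdots\partial\tau_{j_p}}=\frac{p!}{Q^p}\Big(\frac1p\sum_{i=1}^pg'(\tau_{j_i})-F\Big).$$

For $0<t\le\bar\tau$,

$$g'(t)=\frac1{2\sqrt t}\Big(c-\lambda\frac{1+2t}{\sqrt{1+t}}\Big)\ge\frac c{3\sqrt{\bar\tau}} .$$

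The claim follows with $c_p=p!\,(8/9)^p\big(\frac13-\frac18\big)c/\sqrt{\bar\tau}$. ∎

**Proof of Theorem 4(3).** By part (1), we may assume that $\beta<1/4$. Suppose that efficient learners attain some $\rho>2\beta$ with the constant $B$. Since $\beta/\rho<1/2$ and $2\beta<1/2$, we can fix $p\ge3$ and $\alpha$ such that

$$\max\{(B+\beta p)/\rho,\ 2\beta p\}<\alpha<p/2.\tag{10}$$

We use the learner for the values $k$ and $\lambda$ above to contradict Assumption 2.

*Dictionaries.* Let $m=2v+1$ and $\epsilon=m^{-\beta}$. Index the atoms by $0$ and the pairs $(i,s)\in[v]\times\{\pm1\}$. Fix $\tau_0\in[\bar\tau/4,\bar\tau/2]$ such that $\sqrt{\tau_0}$ and $\sqrt{1+\tau_0}$ are rational. This is possible because rational points are dense on the unit circle.

Let $\hat D:=D(\tau_0,\dots,\tau_0)$, which has rational entries. For $\omega\in\{\pm1\}^v$, let $D^\omega$ have the parameter $\tau_0$ at atom $0$ and the parameters

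$$\tau_{(i,s)}:=\tau_0(1+\epsilon s\omega_i)$$

at the other atoms. The angle between $d_j$ and $f_j$ is $\arctan\sqrt{\tau_j}$. Hence

$$\|D^\omega-\hat D\|_{1,2}\le\max_j|\sqrt{\tau_j}-\sqrt{\tau_0}|\le\epsilon .$$

*Samples.* Given an XOR sample $(T,y')$, draw independent uniform signs $s_i$ for $i\in T$, and output

$$x:=x_S,\qquad S:=\{0\}\cup\{(i,s_i):i\in T\},\qquad y:=y'\prod_{i\in T}s_i .$$

This transformation does not use $\omega$. In the null case, $y$ is a uniform sign independent of $x$. In the planted case, Lemma 6 shows that the outputs are independent samples from a $(k,\epsilon)$-problem with $D^*=D^\omega$. Its margin is at least the constant $\lambda/2$. Thus $\hat D$ lies within the permissible radius for large $m$.

*The baseline in the planted case.* Condition on $T$, and put $\chi_i:=s_i\omega_i$. These are independent uniform signs, and $\mathbb E[y\mid x]=\frac12\prod_{i\in T}\chi_i$. The function $F$ is evaluated at the parameters $\tau_0+\tau_0\epsilon\chi_i$. By the fundamental theorem of calculus in each variable, $\mathbb E_\chi[F\prod_i\chi_i]$ equals $(\tau_0\epsilon)^p$ times the average of the mixed derivative of $F$ over $[\tau_0(1-\epsilon),\tau_0(1+\epsilon)]^p$.

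By Lemma 6, the coordinate $z_0$ of $\varphi_{D^\omega}(x)$ is a constant minus $\sqrt{\tau_0(1+\tau_0)}\,F$. Therefore

$$(-1)^p\,\mathbb E[yz_0]\ge\tfrac12\sqrt{\tau_0}\;c_p(\tau_0\epsilon)^p=:\gamma=\Theta(m^{-\beta p}).$$

For $|t|\le1$ and $y=\pm1$, we have $|y-t|=1-yt$. The predictor $(-1)^pz_0$ thus shows that the baseline risk is at most $1-\gamma$.

*The test.* Run the learner on $n=O((m^B/\gamma)^{1/\rho})$ transformed samples, with $n$ large enough that its guaranteed excess risk is at most $\gamma/2$. Clip its predictor to $[-1,1]$, which does not increase the loss, and call the result $\tilde h$. In the planted case, $\mathbb E[y\tilde h(x)]\ge\gamma/2$ with probability at least $3/4$ over the training. In the null case, $\mathbb E[y\tilde h(x)]=0$.

Average $y\tilde h(x)$ over $\lceil128/\gamma^2\rceil$ fresh samples, and answer "planted" if the average exceeds $\gamma/4$. By Hoeffding's inequality, a deviation of $\gamma/4$ in a given direction has probability at most $e^{-4}$. The advantage of the test is therefore at least $3/4-2e^{-4}>1/2$.

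The test runs in polynomial time. By (10), it uses at most $v^\alpha$ samples for large $v$. This contradicts Assumption 2. ∎
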